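# Outer and inner complexities multiply in min-min problems with a mixed oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies convex min-min problems with a mixed oracle. Gradients are available in an outer block of $n_x$ variables. Only function values are available in an inner block of $n_y$ variables, where the condition number is $\kappa$. The known method solves a new inner problem for every cutting plane and uses $\widetilde O(n_xn_y\sqrt\kappa)$ values. We ask whether these inner solves can share their work, and show that they cannot. For polynomially large $n_y$ and polynomially small $\varepsilon$, every randomized method needs $\Omega(n_xn_y\sqrt\kappa\ln(1/\varepsilon))$ exact values, even if outer gradients are free. The hard instances are quadratic, and on quadratics the bound is sharp up to a constant. As a consequence, min-min problems are strictly harder than the corresponding min-max problems.

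## 1 Introduction

We study the minimization of a jointly convex function $f(x,y)$ that is $L_{yy}$-smooth and $\mu_y$-strongly convex in $y\in\mathbb R^{n_y}$ for each fixed $x\in\mathbb R^{n_x}$. A first-order call returns $\nabla_xf$, and a zeroth-order call returns $f$. Put $\kappa=L_{yy}/\mu_y$. Gladin, Sadiev, Gasnikov, Dvurechensky, Beznosikov and Alkousa [1] nest an accelerated gradient-free method inside Vaidya's method. They obtain $\widetilde O(n_x)$ first-order and $\widetilde O(n_xn_y\sqrt\kappa)$ zeroth-order calls, both for this problem and for its min-max counterpart. With inner gradients the second count becomes $\widetilde O(n_x\sqrt\kappa)$ [2].

Our question is whether the factor $n_x$ in the inner count is necessary for min-min problems. There are reasons to expect that it is not. A min-min problem is a single convex minimization, and nesting is only one way to treat it. If $f$ is smooth and strongly convex in both blocks jointly, the costs of the blocks separate [3]. Even for min-max problems, Fomin and Gasnikov [4] have replaced $n_x\sqrt\kappa$ by $n_x+\sqrt{n_x\kappa}$ by reusing inner work.

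The closest lower bound we know is $\Omega(n_y\min\{n_y,\sqrt\kappa\})$, due to Dorn et al. [5]. It holds for randomized methods with exact values, and they transfer it to mixed oracles. It has no factor $n_x$, and the joint dependence on $\kappa$ and $\varepsilon$ is left open there; see also [6] for a single block. For matrix-vector queries, there are sharp randomized bounds for one linear system [7, 8] and a product bound for several eigenvectors of a deformed Wigner matrix [9]. Rounds of general linear measurements are studied in [10]. Nested lower bounds are known for nonconvex bilevel problems [11], where the two levels have different objectives.

We prove that all four factors $n_x$, $n_y$, $\sqrt\kappa$ and $\ln(1/\varepsilon)$ multiply. The main step is a reduction: any mixed oracle method can be simulated using one outer matrix-vector product per $\Omega(n_y\sqrt\kappa\ln(1/\varepsilon))$ of its zeroth-order calls. The idea of a simulator that queries only when the simulated method has learned too much comes from lifting theorems in communication complexity [12]. For the outer problem we use the Wishart argument of Braverman et al. [13], in a rank-testing form related to [14].

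Section 2 contains the lower bounds, and Section 3 compares them with min-max problems. The lemmas are proved in the appendix.

**Table 1.** Main results in the range (2) below, with $\ell=\ln(1/\varepsilon)$.

| Problem | Bound | 1st order | 0th order |
|---|---|---|---|
| Min-min | upper [1] | $O(n_x\ell)$ | $O(n_xn_y\sqrt\kappa\,\ell^2)$ |
| Inner problem alone | lower [5] | unlimited | $\Omega(n_y\sqrt\kappa)$ |
| Min-min, quadratic | **Theorem 1** | unlimited | $\Theta(n_xn_y\sqrt\kappa\,\ell)$ |
| Min-max, quadratic | upper, from [4] | $O(n_x\ell)$ | $O(n_y(n_x+\sqrt{n_x\kappa})\ell)$ |

## 2 Bounding Min-Min Problems

Write $n=n_x$, $d=n_y$, $p=n+1$ and $\bar x=(x,1)\in\mathbb R^p$. The problem is
$$\min_{x\in\mathcal X}g(x),\qquad g(x)=\min_{y\in\mathbb R^d}f(x,y).\tag{1}$$
Let $\mathcal Q$ be the class of instances in which

1. $\mathcal X$ is the Euclidean unit ball;
2. $f(x,y)=\frac12z^\top Wz$, where $z=(\bar x,y)$ and $0\preceq W\preceq I$;
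3. $W_{yy}\succeq I/\kappa$.

These instances satisfy the convexity and smoothness assumptions of [1, Section 2.1] with $L_{yy}=1$ and $\mu_y=1/\kappa$.

**Definition 1.** A method *solves $\mathcal Q$ with $q$ calls* if, on every instance, it makes at most $q$ zeroth-order calls and returns $\hat x\in\mathcal X$ such that $g(\hat x)-\min_{\mathcal X}g\le\varepsilon$ with probability at least $2/3$. First-order calls and computation are free. The method may be randomized and adaptive, and its rules are Borel maps.

We write $\mathbb S^d$ for the symmetric matrices with the Frobenius inner product, and $\operatorname{sym}M=(M+M^\top)/2$. Unmarked norms are Euclidean or spectral. The letters $c,c_1,\dots$ denote positive absolute constants.

### 2.1 Large dimension of the inner problem

Let $\kappa_0$ be a sufficiently large absolute constant, and put $N=n\sqrt\kappa\ln(1/\varepsilon)$. We assume that
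$$n\ge1,\qquad\kappa\ge\kappa_0,\qquad\varepsilon\le1/3,\qquad N^{100}\le d\le\varepsilon^{-1/20}.\tag{2}$$
For example, one can take any $d$ above a fixed polynomial in $n\kappa$, and $\varepsilon=d^{-20}$. We have not optimized the exponents.

**Approach 1.** We hide an arbitrary quadratic $h_S(x)=\bar x^\top S\bar x$ in the Schur complement of a random instance. We then simulate the given method while accessing $S$ only through a few products $Sw$.

**Theorem 1.** *Under (2), the least number of zeroth-order calls that solves $\mathcal Q$ is*
$$\Theta\big(n_xn_y\sqrt\kappa\,\ln(1/\varepsilon)\big).$$
*The lower bound also holds in the stronger model where all blocks of $W$ except $W_{yy}$ are disclosed, and each call returns any chosen linear functional of $W_{yy}$. In particular, $\Omega(n_x\sqrt\kappa\ln(1/\varepsilon))$ calls are needed if each call returns $f$ and its full gradient.*

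The lower bound follows from a reduction.

**Theorem 2.** *Assume (2), and let a method solve $\mathcal Q$ with $q\le Nd$ calls in the stronger model. Then there is a randomized algorithm that, for every $S\in\mathbb S^p$ with $0\preceq S\preceq I$, uses at most*
$$\frac{c\,q}{d\sqrt\kappa\ln(1/\varepsilon)}$$
*products $Sw$ and minimizes $h_S$ on $\mathcal X$ up to $5d\varepsilon^{1/4}$ with probability at least $0.6$.*

**Remark 1.** In the range (2), the zeroth-order count of [1] is therefore optimal on its whole class up to one factor $\ln(1/\varepsilon)$. We do not settle whether non-quadratic functions require that factor.

**The hard instance.** Set
$$\gamma=\sqrt{40/\kappa},\qquad\zeta=\varepsilon^{1/4},\qquad\sigma=\zeta^2,\qquad\nu=4\sigma\gamma^{-4}.$$
By (2), the numbers $p$, $\gamma^{-1}$, $\ln(1/\varepsilon)$ and $q/d$ are at most $d^{0.01}$, and $\zeta\le d^{-5}$. A large $\kappa_0$ makes $\gamma$ small and $d$ large. We use this without further comment.

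A *GOE matrix* of any size will mean a centered Gaussian symmetric matrix with covariance $\frac2d\mathrm{Id}$. Let $Z,Z'\in\mathbb S^d$ and $Z''\in\mathbb S^p$ be independent GOE matrices. Let $B$ consist of the first $p$ columns of $I_d$. Define
$$H=(2+\gamma^2)I+Z,\qquad A=H^{-1}B,\qquad\widetilde H=H+\sigma Z',$$
$$Y=A^\top Z'A+\nu Z''-\zeta S,\qquad C=B^\top A-\sigma Y+d\sigma^2I,$$
$$f(x,y)=\tfrac1{20}\big(y^\top\widetilde Hy-2y^\top B\bar x+\bar x^\top C\bar x\big).\tag{3}$$
The matrix $S$ enters only through $Y$, where $A^\top Z'A$ masks it.

**Lemma 1.** *With probability at least $0.99$, we have $f\in\mathcal Q$, $\|C\|\le3$,*
$$\|A\|\le2\gamma^{-2},\qquad A^\top(I-BB^\top)A\succeq I,\tag{4}$$
*and every $\varepsilon$-solution of (1) minimizes $h_S$ up to $5d\zeta$.*

The method receives $B$ and $C$, which determine all first-order answers. Its $t$-th call is equivalent to observing
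$$\xi_t=\langle M_t,Z+\sigma Z'\rangle,$$
where $M_t\in\mathbb S^d$ depends on the random seed, on $C$ and on $\xi_1,\dots,\xi_{t-1}$. By orthogonalizing and padding, we may assume that $M_1,\dots,M_q$ are orthonormal.

We use a standard fact, which follows by induction on the number of observations.

**(G)** If linear functionals of a Gaussian vector are chosen adaptively, its conditional law given the answers is the same as if the realized functionals had been fixed in advance.

**Explored subspaces.** Let $\mathcal P_t$ be the orthogonal projector onto the span of $M_1,\dots,M_t$. Put
$$\mathcal K_t=(\mathrm{Id}+\sigma^{-2}\mathcal P_t)^{-1}=\mathrm{Id}-\frac{\mathcal P_t}{1+\sigma^2}.$$
For a subspace $V\subset\mathbb R^d$, let $\mathbb S_V=\{M\in\mathbb S^d:MV=0\}$. Define an operator $\mathcal L_{t,V}$ on $\mathbb S_V$ by requiring that $\mathrm{Id}-\mathcal L_{t,V}$ be the inverse of the compression of $\mathcal K_t^{-1}$ to $\mathbb S_V$. Then $0\preceq\mathcal L_{t,V}\preceq\mathrm{Id}$, and its rank is at most $t$.

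Call a unit vector $u\perp V$ *heavy* if the compression of $\mathcal L_{t,V}$ to
$$\mathbb S_V\ominus\mathbb S_{V+\mathbb Ru}=\{\operatorname{sym}(eu^\top):e\perp V\}$$
has trace greater than $d^{3/4}$. Let $V_0=\operatorname{range}B$. To obtain $V_t$, start from $V_{t-1}$ and adjoin heavy vectors one at a time, by a fixed Borel rule, until none remains. Let $Q_t$ be the projector onto $V_t^\perp$, and write $\mathcal L_t=\mathcal L_{t,V_t}$.

**Lemma 2.** *For $t\le q$ we have $\dim V_t\le d^{0.3}$ and*
$$\langle M,\mathcal K_tM\rangle\ge\langle Q_tMQ_t,(\mathrm{Id}-\mathcal L_t)Q_tMQ_t\rangle\qquad(M\in\mathbb S^d).\tag{5}$$
*A centered Gaussian $E\in\mathbb S_{V_t}$ with covariance $\frac2d\mathcal L_t$ satisfies $\|\mathbb EE^2\|\le2d^{-1/4}$.*

We measure the unexplored part of the inner solutions by the decreasing sequence
$$\Sigma_t=A^\top Q_tA\in\mathbb S^p.$$
We also use the quadratic form
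$$G_t(F)=2\big\langle\operatorname{sym}(FA^\top),\mathcal K_t\operatorname{sym}(FA^\top)\big\rangle,\qquad F\in\mathbb R^{d\times p}.$$

**Definition 2.** A time $t$ is *regular* if both conditions below hold.

- **(a)** For every $a\in\mathbb R^p$, the inequality $G_t(ea^\top)\le(1+c_1\gamma)\|e\|^2\,a^\top\Sigma_ta$ holds for all $e$ in some subspace of dimension at least $3d/4$.
- **(b)** For every $\Delta\in\mathbb S^p$, we have $\langle A\Delta A^\top,\mathcal K_t(A\Delta A^\top)\rangle\ge\frac12\|\Sigma_t^{1/2}\Delta\Sigma_t^{1/2}\|_F^2$.

Regularity depends only on $Z$ and $M_1,\dots,M_t$. Since $\mathcal K_t\succ0$, condition (a) implies $\Sigma_t\succ0$.

**Lemma 3.** *For a suitable $c_1$, all times $0,\dots,q$ are regular with probability at least $0.98$.*

Condition (b) keeps the mask in place along the directions where $\Sigma_t$ is not small. Condition (a) limits how fast $\Sigma_t$ can shrink, and forces different directions to be paid for separately.

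**Lemma 4.** *Suppose that (4) holds and the times $0,\dots,t$ are regular. Then, for every $k\le p$, the product of the $k$ smallest eigenvalues of $\Sigma_t$ is at least $\exp(-c_2\gamma(t/d+k))$.*

The last ingredient concerns the outer problem alone.

**Lemma 5 (cf. [13, 14]).** *Suppose an algorithm minimizes $h_S$ on $\mathcal X$ up to $10^{-10}p^{-3}$, with probability at least $0.6$, for every $0\preceq S\preceq I$. Then it needs at least $\max\{1,\lfloor n/2\rfloor\}$ products $Sw$.*

**Analysis of Approach 1.** Put $\eta_0=Y$ and $\eta_t=\langle M_t,Z'\rangle$. Given $Z$ and the seed, these variables determine the run of the method. By (G), the law of $\eta_t$ given $Z$, the seed and $\eta_0,\dots,\eta_{t-1}$ is an explicit Gaussian. It is defined for every symmetric $S$.

> **Algorithm 1 (simulator).**
>
> Draw $Z$ and the seed. Abort if (4) fails. Set $\mathcal W=\{0\}\subset\mathbb R^p$ and $\tau=\zeta^{-1/2}$.
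>
> For $t=0,\dots,q$:
> 1. Compute $M_t$ (if $t\ge1$) and $\Sigma_t$. Abort if $t$ is not regular.
> 2. While the compression of $\Sigma_t^{-1}$ to $\mathcal W^\perp$ has an eigenvalue above $\tau$, take a corresponding unit eigenvector $w$, request $Sw$, and adjoin $w$ to $\mathcal W$.
> 3. Form the known matrix $S_t=S-P_{\mathcal W^\perp}SP_{\mathcal W^\perp}$. Draw $\eta_t$ from its conditional law with $S_t$ in place of $S$.
>
> Return the output of the method.

*Accuracy.* Stop the true experiment by the same abort rules, and fix a history that reaches step 3 at time $t$. Let $\Delta=S-S_t$.

With $M_1,\dots,M_t$ frozen, the true and simulated laws of $\eta_t$ have the same covariance. The difference of their means does not depend on earlier answers. By the chain rule, their Kullback–Leibler divergence is at most the divergence between the joint laws of $(\eta_0,\dots,\eta_t)$ under $S$ and $S_t$, for these frozen queries.

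That divergence equals $\frac12\zeta^2\langle\Delta,\mathcal C^{-1}\Delta\rangle$, where $\mathcal C$ is the covariance of $Y$ given $\eta_1,\dots,\eta_t$. Since $\nu\ge\sigma\|A\|^2$, condition (b) gives, for $M\in\mathbb S^p$,
$$
\begin{aligned}
\langle M,\mathcal CM\rangle&=\tfrac2d\big(\|(\mathrm{Id}-\mathcal P_t)(AMA^\top)\|_F^2+\nu^2\|M\|_F^2\big)\\
&\ge\tfrac2d\langle AMA^\top,\mathcal K_t(AMA^\top)\rangle\ge\tfrac1d\|\Sigma_t^{1/2}M\Sigma_t^{1/2}\|_F^2.
\end{aligned}
$$
The matrix $\Delta$ is supported on $\mathcal W^\perp$, and $\|\Delta\|_F^2\le p$. So step 2 bounds the divergence by
$$\tfrac12\zeta^2d\,\|\Sigma_t^{-1/2}\Delta\Sigma_t^{-1/2}\|_F^2\le\tfrac12\zeta^2d\tau^2p=\tfrac12\zeta dp.$$

The sum over all $q+1$ steps is at most $d^{-2}$. By Pinsker's inequality, the two experiments are within $1/d$ in total variation. By Lemmas 1 and 3, the simulator succeeds with probability at least $2/3-0.03-1/d>0.6$.

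*Number of products.* Suppose that $w_1,\dots,w_k$ are requested at times $t_1\le\dots\le t_k=t$. Put
$$\Lambda_j=\Sigma_{t_j}^{-1},\qquad a_j=\frac{\Lambda_jw_j}{(w_j^\top\Lambda_jw_j)^{1/2}}.$$
By step 2, $a_j\in\operatorname{span}(w_1,\dots,w_j)$ and $(a_j^\top w_j)^2>\tau$. By Cauchy–Schwarz, $a_ja_j^\top\preceq\Lambda_j\preceq\Sigma_t^{-1}$. Hence $\Sigma_t^{-1}\succeq\frac1k\sum_ja_ja_j^\top$.

The vectors $a_j$ are triangular in the orthonormal system $w_j$. So the product of the $k$ largest eigenvalues of $\Sigma_t^{-1}$ is at least $(\tau/k)^k$. Lemma 4 gives
$$k\ln(\tau/k)\le c_2\gamma(q/d+k).$$
Here $\ln\tau=\frac18\ln(1/\varepsilon)$, while $\ln k+c_2\gamma\le\frac1{40}\ln(1/\varepsilon)$. Therefore
$$k\le\frac{10c_2\gamma q}{d\ln(1/\varepsilon)},$$
which proves Theorem 2.

*Lower bound in Theorem 1.* We may assume $q\le Nd$. Since $5d\zeta\le10^{-10}p^{-3}$, Theorem 2 and Lemma 5 give
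$$\frac{cq}{d\sqrt\kappa\ln(1/\varepsilon)}\ge\frac n3.$$
The value and full gradient at a point are determined by $W_{yy}y$, that is, by $d$ linear functionals. This gives the statement about gradients.

*Upper bound in Theorem 1.* Central differences give $\nabla_yf$ exactly from $2d$ values. So each column of $W_{y\bar x}$, and each product with $W_{yy}$, costs $O(d)$ values.

Apply conjugate gradients to each of the $p$ columns of $A_*=-W_{yy}^{-1}W_{y\bar x}$. The initial energy errors are at most $1$, because $0\preceq W\preceq I$. After $O(\sqrt\kappa\ln(p/\varepsilon))$ steps per column we have $\hat A$ with $\|W_{yy}^{1/2}(\hat A-A_*)\|_F^2\le\varepsilon$. Then $0\le f(x,\hat A\bar x)-g(x)\le\varepsilon$ on $\mathcal X$. Recover the quadratic $f(x,\hat A\bar x)$ from $O(n^2)$ values and minimize it. The total is $O(Nd)$ values. ∎

### 2.2 Moderate dimension of the inner problem

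If gradients are available in both blocks, and the method must return both blocks, the factor $n\sqrt\kappa$ already appears in dimension of order $n\sqrt\kappa$.

**Proposition 1.** *Let $\kappa\ge\kappa_0$ and $m:=n+d+1=\lfloor c_3n\sqrt\kappa\rfloor$. Suppose a randomized method finds, on every instance of $\mathcal Q$ and with probability at least $2/3$, a feasible pair with $f(\hat x,\hat y)-\min_{\mathcal X}g\le10^{-10}m^{-3}$. Then it needs $\Omega(n\sqrt\kappa)$ evaluations of $(f,\nabla f)$.*

## 3 Comparing with Min-Max Saddle-Point Problems

We now turn to $\min_{x\in\mathcal X}\max_yf(x,y)$, with $f$ convex in $x$ and smooth and strongly concave in $y$. Let $b$ bound $\operatorname{diam}\mathcal X$ times the norms of the outer subgradients. Let $y$ range over a closed convex set of diameter $R$.

By [4, Theorem 1], for $\varepsilon<2b$ a pair with duality gap at most $\varepsilon$ can be found with $O(n\ln(b/\varepsilon))$ evaluations of $(f,\partial_xf)$ and
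$$O\Big((n+\sqrt{n\kappa})\ln\frac b\varepsilon+\sqrt\kappa\Big(1+\ln_+\frac{\mu_yR^2}b\Big)\Big)$$
inner gradients. Theorem 1 rules out such a bound for min-min problems. The difference persists for the mixed oracle.

**Corollary 1.** *Assume (2), and take min-max instances $f=\frac12z^\top Wz$ with $\mathcal X$ the unit ball, $\|W\|\le1$, $W_{xx}\succeq0$ and $W_{yy}\preceq-I/\kappa$. They can be solved with $O(n\ln(1/\varepsilon))$ first-order and $O(d(n+\sqrt{n\kappa})\ln(1/\varepsilon))$ zeroth-order calls. Thus $\mathcal Q$ requires $\Omega(\sqrt{\min\{n,\kappa\}})$ times as many zeroth-order calls.*

*Proof.* All inner maximizers lie in the ball of radius $2\kappa$, on which $\|\nabla_xf\|\le3\kappa$. Apply the cited theorem with $R=4\kappa$ and $b=6\kappa$, and compute each inner gradient from $2d$ values. Then compare with Theorem 1. ∎

The sign in the Schur complement shows why (3) has no min-max analogue. In (3) the outer matrix is a difference, $C-B^\top\widetilde H^{-1}B$, and its terms nearly cancel. In a convex-concave quadratic, the outer Hessian is a sum of positive semidefinite terms.

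## A Proofs for Section 2

We call an event *likely* if it fails with probability at most $e^{-d^{0.15}}$. Besides Gaussian concentration and $\chi^2$ tail bounds, we use four published facts.

- **(F1)** A GOE matrix of size at most $d$ has norm above $2+s$ with probability at most $2e^{-ds^2/4}$ [15].
- **(F2)** The expected spectral distribution of $\sqrt{d/m}$ times an $m\times m$ GOE matrix is within $O(m^{-1/4})$ of the semicircle law on $[-2,2]$, in Kolmogorov distance [16].
- **(F3)** A centered Gaussian $E\in\mathbb S^d$ satisfies $\mathbb P\{\|E\|\ge s\}\le2d\exp(-s^2/(2\|\mathbb EE^2\|))$ [17].
- **(F4)** A function on $SO(m)$ that is $L$-Lipschitz in the Frobenius norm exceeds its Haar mean by $s$ with probability at most $e^{-cms^2/L^2}$ [18].

**Lemma 6.** *Let $Z_1$ be a GOE matrix of size $m\in[d-d^{0.3},d]$, and let $H_1=(2+\gamma^2)I+Z_1$. Let $U$ be a fixed subspace with $\dim U\le d^{0.4}$. It is likely that $\|Z_1\|\le2+\gamma^2/2$ and*
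$$\|P_UH_1^{-1}u\|\le2\|u\|,\qquad\|H_1^{-1}u\|\ge\frac{\|u\|}{2\sqrt\gamma}\qquad\text{for all }u\in U.$$

*Proof.* The norm bound is (F1). Put $\theta=2+\gamma^2$ and $\psi_j(x)=\max\{\theta+x,\gamma^2/2\}^{-j}$ for $j=1,2$. These functions are monotone, bounded by $4\gamma^{-4}$ and $16\gamma^{-6}$-Lipschitz. Their semicircle integrals are
$$I_1=\frac{\theta-\sqrt{\theta^2-4}}2\le1,\qquad I_2=\frac12\Big(\frac\theta{\sqrt{\theta^2-4}}-1\Big)\ge\frac{\gamma^{-1}-1}2.$$
For a unit vector $u$, rotational invariance and (F2) give $\mathbb E\,u^\top\psi_j(Z_1)u=I_j+O(\gamma^{-4}d^{-1/4})$.

The map $Z_1\mapsto\psi_j(Z_1)$ is $16\gamma^{-6}$-Lipschitz in the Frobenius norm. So $u^\top\psi_j(Z_1)u$ deviates from its mean by $0.1$ with probability at most $2e^{-cd\gamma^{12}}$. Take a union bound over a $1/4$-net of the unit sphere of $U$, with at most $9^{\dim U}$ points. It shows that the compression of $\psi_j(Z_1)$ to $U$ is within $0.3$ of $I_j$ times the identity. Under the norm bound, $\psi_j(Z_1)=H_1^{-j}$. ∎

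**Proof of Lemma 1.** Apply Lemma 6 to $Z$ with $U=\operatorname{range}B$, and apply (F1) to get $\|Z'\|,\|Z''\|\le3$. Then $H\succeq\frac{\gamma^2}2I$, $\|B^\top A\|\le2$ and $A^\top A\succeq\frac1{4\gamma}I$. These bounds give (4), $\|C\|\le3$ and $\frac{\gamma^2}4I\preceq\widetilde H\preceq5I$.

The resolvent identity gives
$$B^\top\widetilde H^{-1}B=B^\top A-\sigma A^\top Z'A+\sigma^2A^\top Z'\widetilde H^{-1}Z'A.$$
Therefore $C-B^\top\widetilde H^{-1}B=\zeta^3S+R$, where
$$R=d\sigma^2I-\sigma\nu Z''-\sigma^2A^\top Z'\widetilde H^{-1}Z'A.$$
The last two terms have total norm at most $156\sigma^2\gamma^{-6}\le d\sigma^2$. Since $\sigma^2=\varepsilon$, we get $0\preceq R\preceq2d\varepsilon I$.

Thus $W\succeq0$. Also $\|W\|\le6/10$ and $W_{yy}\succeq\frac{\gamma^2}{40}I=I/\kappa$, so $f\in\mathcal Q$. Finally, $20g(x)=\zeta^3h_S(x)+\bar x^\top R\bar x$. An $\varepsilon$-solution therefore has error at most $(20+4d)\varepsilon/\zeta^3\le5d\zeta$ for $h_S$. ∎

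**Proof of Lemma 2.** Track the log-determinant of the compression of $\mathcal K_t^{-1}$ to $\mathbb S_V$. It starts at zero and is never negative. A measurement raises it by at most $\ln(1+\sigma^{-2})$.

By Jacobi's complementary minor identity, adjoining $u$ multiplies the determinant by that of the compression of $\mathrm{Id}-\mathcal L_{t,V}$ to $\mathbb S_V\ominus\mathbb S_{V+\mathbb Ru}$. For heavy $u$ this factor is at most $\exp(-d^{3/4})$. Hence
$$\dim V_t\le p+qd^{-3/4}\ln(1+\sigma^{-2})\le d^{0.3}.$$

For (5), restrict the maximum in
$$\langle M,\mathcal K_tM\rangle=\max_{M'}\big(2\langle M,M'\rangle-\langle M',\mathcal K_t^{-1}M'\rangle\big)$$
to $M'\in\mathbb S_{V_t}$.

Finally, complete a unit vector $u\perp V_t$ to an orthonormal basis $(e_i)$ of $V_t^\perp$. The matrices $\operatorname{sym}(e_iu^\top)$ are orthogonal and have Frobenius norm at most one. Since $u$ is not heavy,
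$$\mathbb E\|Eu\|^2=\tfrac2d\sum_i\langle\operatorname{sym}(e_iu^\top),\mathcal L_t\operatorname{sym}(e_iu^\top)\rangle\le2d^{-1/4}.\qquad∎$$

**Proof of Lemma 3.** Fix the seed. In Steps 1–4 we give the method an arbitrary *fixed* matrix $C_0$ in place of $C$. Step 5 restores the true $C$. Fix $t$, and drop the index from $V_t$, $Q_t$ and $\mathcal L_t$.

*Step 1: a fresh GOE block.* Let $\mathcal F$ be the σ-field generated by $\xi_1,\dots,\xi_t$. By (G), the $\xi_j$ are independent $\mathcal N(0,2(1+\sigma^2)/d)$ variables. Given $\mathcal F$, the matrix $Z$ is Gaussian with mean $\hat Z=(1+\sigma^2)^{-1}\sum_j\xi_jM_j$ and covariance $\frac2d\mathcal K_t$.

Let $\mathcal G$ be generated by $\mathcal F$ and $Z-QZQ$. Given $\mathcal G$, the matrix $QZQ$ is Gaussian with some mean $D$ and covariance $\frac2d(\mathrm{Id}-\mathcal L)$. Draw $E$ as in Lemma 2, independently of $Z$ given $\mathcal F$. Then, given $\mathcal G$,
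$$Z_1=QZQ-D+E$$
is a GOE matrix on $V^\perp$. Let $H_1=(2+\gamma^2)I+Z_1$ on that space.

Given $\mathcal F$, the matrix $D$ is Gaussian with mean $Q\hat ZQ$. Its covariance is at most $\frac2d\mathrm{Id}$ and has rank at most $d\dim V$. So $\Psi=\mathbb E[(D-Q\hat ZQ)^2\mid\mathcal F]$ satisfies $\Psi\preceq2I$ and $\operatorname{tr}\Psi\le2d^{0.3}$. Both $\|\hat Z\|_F^2$ and $\|D-Q\hat ZQ\|_F^2$ are stochastically dominated by $\frac2d\chi^2_{\lfloor d^{1.3}\rfloor}$. Hence it is likely that $\|D\|_F^2\le16d^{0.3}$.

Let $U\subset V^\perp$ be spanned by $QZV$ and the eigenvectors of $D^2+\Psi$ with eigenvalue above $\gamma^6$. This space is $\mathcal G$-measurable, and on the last event $\dim U\le d^{0.4}$. With $P=P_U$ and $P'=Q-P$,
$$\|DP'\|\le\gamma^3,\qquad\|\Psi^{1/2}P'\|\le\gamma^3.$$

The following events are also likely: the conclusions of Lemma 6 for $(Z_1,U)$, applied given $\mathcal G$; the bound $\|Z\|\le3$; and the bound $\|E\|\le\gamma^3$, by (F3). We assume them all. They imply $\|D\|\le7$.

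*Step 2: the unexplored part of a solution.* For any $a$, write $Aa=w+y$ with $w\in V$ and $y\perp V$. Then $\|y\|^2=a^\top\Sigma_ta$. Since $HAa=Ba\in V$,
$$QZw+(H_1+D-E)y=0.$$
Put $u=-QZw-PDy\in U$. Then $H_1y-u=Ey-P'Dy$ has norm at most $2\gamma^3\|y\|$, so $\|y-H_1^{-1}u\|\le4\gamma\|y\|$. Lemma 6 now gives $\|u\|\le3\sqrt\gamma\|y\|$ and
$$\|y-P'H_1^{-1}u\|\le2\|u\|+4\gamma\|y\|\le7\sqrt\gamma\|y\|.\tag{6}$$
In particular, $\|Py\|\le7\sqrt\gamma\|y\|$. Splitting $y=Py+P'y$ yields
$$\|QZw\|\le\|u\|+\|Dy\|\le53\sqrt\gamma\|y\|,\qquad\|\Psi^{1/2}y\|\le11\sqrt\gamma\|y\|.\tag{7}$$

*Step 3: condition (a).* For $w\in V$, let $s(w)$ be the $\lceil d/10\rceil$-th largest singular value of the map $e\mapsto\sqrt2\,\mathcal K_t^{1/2}\operatorname{sym}(ew^\top)$ on $V^\perp$. The function $s$ is homogeneous and $1$-Lipschitz, and $s(w)\ge\sigma\|w\|/2$.

Given $\mathcal F$, fix a unit $w\in V$. The Gaussian vector $QZw$ has variance at least $s(w)^2/d$ along $\lceil d/10\rceil$ principal axes. A nonzero mean only decreases the probability of a centered ball, so
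$$\mathbb P\{\|QZw\|\le s(w)/10\mid\mathcal F\}\le\mathbb P\{\chi^2_{\lceil d/10\rceil}\le d/100\}\le e^{-d/20}.$$
The unit sphere of $V$ has a $\sigma/200$-net with at most $(600/\sigma)^{\dim V}\le e^{d^{0.32}}$ points. It is likely that $\|QZw\|>s(w)/10$ on the whole net. Together with $\|Z\|\le3$, this gives
$$s(w)\le20\|QZw\|\qquad\text{for all }w\in V.\tag{8}$$

Now fix $w\in V$, $y\perp V$ and $e\perp V+\mathbb Ry$. The law of total variance over $\mathcal G$ gives
$$d\operatorname{Var}(e^\top Z(w+y)\mid\mathcal F)\le\|e\|^2\|y\|^2+2d\operatorname{Var}(e^\top Zw\mid\mathcal F)+2d\operatorname{Var}(e^\top Dy\mid\mathcal F).$$
View the last two terms as quadratic forms in $e$. The first is at most $2s(w)^2\|e\|^2$ on a subspace of codimension at most $d/10$. The second has trace at most $2d\,y^\top\Psi y$, so it is at most $20\,y^\top\Psi y\,\|e\|^2$ on another such subspace.

Both sides of the displayed inequality are polynomials in $(e,w,y)$ with $\mathcal F$-measurable coefficients. We may therefore substitute the random pair $(w,y)$ from Step 2 into them. The left side becomes $G_t(ea^\top)$. By (7) and (8), it is at most $(1+c_1\gamma)\|e\|^2\|y\|^2$ on a subspace of dimension at least $4d/5-d^{0.3}-1\ge3d/4$.

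*Step 4: condition (b).* Let $T=P'H_1^{-1}U$. Given $\mathcal G$, its law is invariant under rotations of $\operatorname{range}P'$, a space of dimension $m\ge d/2$. Given also $k=\dim T\le d^{0.4}$, we may take $T$ to be the range of a Haar isometry $J$ with columns $o_1,\dots,o_k$. Put
$$\omega(J)=\max\{\|\mathcal L^{1/2}(JMJ^\top)\|_F:\ M\in\mathbb S^k,\ \|M\|_F\le1\}.$$
This function is $2$-Lipschitz.

Let $L_1,L_2,\dots$ be an orthonormal basis of the range of $\mathcal L$. It has at most $t$ elements, and $\omega^2\le\sum_{l,i,j}(o_i^\top L_lo_j)^2$. The moments of the uniform measure on the sphere give
$$\mathbb E(o_i^\top L_lo_j)^2\le\frac{2+\langle P',L_l\rangle^2}{m(m-1)}.$$
Since $\sum_l\langle P',L_l\rangle^2\le d$, we obtain $\mathbb E\omega^2=O(k^2(t+d)/d^2)=O(d^{-0.19})$. By (F4), it is likely that $\omega\le1/4$.

Let $M=QA\Delta A^\top Q$, so that $\|M\|_F=\|\Sigma_t^{1/2}\Delta\Sigma_t^{1/2}\|_F$. Applying (6) to the columns and rows of $M$ gives $\|M-P_TMP_T\|_F\le14\sqrt\gamma\|M\|_F$. Hence
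$$\|\mathcal L^{1/2}M\|_F\le(1/4+14\sqrt\gamma)\|M\|_F\le\tfrac12\|M\|_F.$$
Condition (b) now follows from (5).

*Step 5: restoring $C$.* A union bound over $t$ shows that, for each fixed $C_0$, some time is irregular with probability at most $e^{-d^{0.1}}$.

Given $(Z,Z')$, the true $C$ is Gaussian with covariance $\frac2d\sigma^2\nu^2\mathrm{Id}$. Its density on $\mathbb S^p$ is thus at most $(\sqrt d/\varepsilon)^{p^2}$. The set $\{\|C_0\|\le3\}$ has volume at most $9^{p^2}$. By Fubini's theorem,
$$\mathbb P\{\|C\|\le3\text{ and some time is irregular}\}\le(9\sqrt d/\varepsilon)^{p^2}e^{-d^{0.1}}\le e^{d^{0.04}-d^{0.1}}\le0.01.$$
Lemma 1 bounds the probability of $\|C\|>3$ by $0.01$. ∎

**Proof of Lemma 4.** Multiply $A$ on the right by the $p\times k$ matrix of orthonormal eigenvectors for the $k$ smallest eigenvalues of $\Sigma_t$. Condition (a) and the bound $\Sigma_0\succeq I$ are preserved. The matrices $\Sigma_j$ are now $k\times k$, and we must bound $\det\Sigma_t$ from below.

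Put $\beta=6(c_1+2)\gamma\le1/4$. Choose a nondecreasing $C^1$ function $\phi:[0,\infty)\to[0,8\beta]$ with $\phi'(\lambda)=1/\lambda$ on $[1-\beta,1+\beta]$. For a positive semidefinite form $G$ on $\mathbb R^{d\times k}$ and a matrix $\Sigma\succ0$, let $\Gamma$ be the operator of the form $F\mapsto G(F\Sigma^{-1/2})$. Define
$$\Phi(G,\Sigma)=\operatorname{tr}\phi(\Gamma)\in[0,8\beta dk].$$
The form $G_{j-1}-G_j$ is positive semidefinite of rank at most one. Eigenvalue interlacing gives
$$\Phi(G_j,\Sigma_j)\ge\Phi(G_{j-1},\Sigma_j)-8\beta.\tag{9}$$

Now fix $G=G_{j-1}$, and let $\Sigma_j\preceq\Sigma\preceq\Sigma_{j-1}$. We first claim that
$$\operatorname{tr}(I-\Gamma)_+\le\gamma d.\tag{10}$$
The eigenvalues of $\Gamma$ increase as $\Sigma$ decreases, so it is enough to take $\Sigma=\Sigma_{j-1}$. Then $J=Q_{j-1}A\Sigma^{-1/2}$ has orthonormal columns. Let $E$ be as in Lemma 2 at time $j-1$, and take expectations over $E$ only. If the columns of $F$ are orthogonal to $V_{j-1}$ and to $\operatorname{range}J$, then (5) gives
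$$\langle F,\Gamma F\rangle\ge\|F\|_F^2-d\,\mathbb E\langle F,EJ\rangle^2.$$
The subtracted form has trace at most $d\,\mathbb E\|EJ\|_F^2\le2kd^{3/4}$. Such matrices $F$ form a subspace of codimension at most $k(d^{0.3}+k)$. Since $\Gamma\succeq0$, interlacing bounds $\operatorname{tr}(I-\Gamma)_+$ by the sum of these two numbers. This proves (10).

Next let $b\in\mathbb R^k$ be a unit vector. Apply (a) at time $j$ with $a=\Sigma^{-1/2}b$, for which $a^\top\Sigma_ja\le1$. Passing from $G_j$ to $G_{j-1}$ loses at most one dimension. We obtain $\lceil2d/3\rceil$ orthonormal vectors $e_i$ such that $F_i=e_ib^\top$ satisfies $\langle F_i,(\Gamma-I)F_i\rangle\le c_1\gamma$.

By (10) and the identity $|\Gamma-I|=\Gamma-I+2(I-\Gamma)_+$,
$$\sum_i\langle F_i,|\Gamma-I|F_i\rangle\le(c_1+2)\gamma d=\beta d/6.$$
We have $\lambda\phi'(\lambda)\ge\max\{0,1-|\lambda-1|/\beta\}$. So the compression of $\Gamma\phi'(\Gamma)$ to $\{eb^\top:e\in\mathbb R^d\}$ has trace at least $2d/3-d/6=d/2$, for every unit $b$.

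Move $\Sigma$ linearly from $\Sigma_{j-1}$ to $\Sigma_j$. Put $R=-\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\succeq0$, and let $\mathcal R$ be the operator $F\mapsto FR$. Differentiating, and then diagonalizing $R$, we get
$$\dot\Phi=\operatorname{tr}\big(\Gamma\phi'(\Gamma)\mathcal R\big)\ge\tfrac d2\operatorname{tr}R.$$
The derivative of $\ln\det\Sigma$ is $-\operatorname{tr}R$. Integrate, combine with (9), and sum over $j\le t$:
$$\frac d2\ln\frac{\det\Sigma_0}{\det\Sigma_t}\le8\beta(t+dk).$$
Since $\det\Sigma_0\ge1$, the lemma holds with $c_2=96(c_1+2)$. ∎

**Proof of Lemma 5.** The functions $\frac12(x_1\pm1)^2$ have the form $h_S$ and have no common approximate minimizer. So one product is necessary.

Let $n\ge2$ and $k=\lfloor n/2\rfloor$, and suppose that $k-1$ products suffice. One more product evaluates $h_S(\hat x)$. Thus $k$ products decide the event $\mathcal A=\{h_S(\hat x)>10^{-10}p^{-3}\}$.

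Let $\Xi$ be a standard Gaussian $r\times p$ matrix, with $r\in\{n,p\}$. Put
$$\rho=\frac1{100\sqrt p},\qquad D_\rho=\operatorname{diag}(1,\dots,1,\rho),\qquad S=\frac{D_\rho\Xi^\top\Xi D_\rho}{25p}.$$

If $r=n$, then $S\preceq I$ with probability at least $0.99$ [15]. The kernel of $\Xi$ is spanned by a uniform unit vector $v$, and $|v_p|\ge\rho$ with probability at least $0.99$. In that case $h_S$ vanishes at $\rho(v_1,\dots,v_n)/v_p\in\mathcal X$. Hence $\mathbb P_n(\mathcal A)\le0.42$.

If $r=p$, we use Edelman's bound $\mathbb P\{s_{\min}(\Xi)\le s/\sqrt p\}\le s$ [19]. With probability at least $0.99$ it gives $h_S\ge\rho^4/(25p)=4\cdot10^{-10}p^{-3}$ on all of $\mathbb R^n$. Hence $\mathbb P_p(\mathcal A)\ge0.99$.

We may assume that the queries are orthonormal and are made to $\Xi^\top\Xi$. In an orthonormal basis starting with the first query,
$$\Xi^\top\Xi=\begin{pmatrix}s_1&\sqrt{s_1}\,u_1^\top\\ \sqrt{s_1}\,u_1&u_1u_1^\top+\Xi_1^\top\Xi_1\end{pmatrix}.$$
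Here $s_1\sim\chi^2_r$, $u_1\sim\mathcal N(0,I)$ and the standard Gaussian $(r-1)\times(p-1)$ matrix $\Xi_1$ are independent. By iteration, the transcript is a function of the seed and of independent variables $s_j\sim\chi^2_{r-j+1}$ and $u_j\sim\mathcal N(0,I)$, $j\le k$. This function does not depend on $r$.

The density ratio of $\chi^2_{l+1}$ to $\chi^2_l$ is $\sqrt s/\mathbb E\chi_l$. Its second moment under $\chi_l^2$ is at most $l/(l-1)$, since $\operatorname{Var}\chi_l\le1$. The product of these bounds is $n/(n-k)\le2$. Cauchy–Schwarz gives
$$0.98\le\mathbb P_p(\mathcal A)^2\le2\,\mathbb P_n(\mathcal A)\le0.84,$$
a contradiction. ∎

**Proof of Proposition 1.** Repeat the last proof with $m$ in place of $p$ and $W$ in place of $S$. Let $D_\rho$ scale the constant coordinate of $z$, and take $\mathcal A=\{f(\hat x,\hat y)>10^{-10}m^{-3}\}$. Each oracle answer is determined by one product $Wz$. It remains to check that $W_{yy}\succeq I/\kappa$ in the singular case.

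There $W_{yy}=\Xi_y^\top\Xi_y/(25m)$, where $\Xi_y$ is a standard Gaussian $(n+d)\times d$ matrix. By [20], for large $m$ and with probability at least $0.99$,
$$s_{\min}(\Xi_y)\ge c\big(\sqrt{n+d}-\sqrt{d-1}\big)\ge\frac{cn}{2\sqrt m}.$$
So $W_{yy}\succeq I/\kappa$ if $c_3=c/10$. In the singular case $\mathcal A$ then has probability at most $1/3+0.03<0.42$. The same contradiction shows that $\lfloor(m-1)/2\rfloor$ evaluations are necessary. ∎
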